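# Tight Bounds on Fairness-Preserving Switching Networks for Modular EV Fast Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular fast charging stations (FCSs) for electric vehicles (EVs) share a pool of power modules among their ports. The fairness guarantees of the recent Fair-Opap-M policy assume that every module can be switched to every port, which takes quadratically many contactors in a full matrix. This paper determines, up to constant factors, how many contactors those guarantees need. We consider oversubscribed stations with $n$ ports of fixed rating and a fixed ratio $\rho$ of modules to ports. Each contactor joins a module to a port or to another module, and power is not routed through auxiliary buses or vacant ports. The fewest contactors that always permit an allocation that is Pareto efficient and envy-free up to one module is $\Theta(n^2)$ for $\rho<1$, $\Theta(n\log^2 n/\log\log n)$ for $\rho=1$, and $\Theta(n(\log n/\log\log n)^2)$ for $1<\rho<2$. For larger $\rho$ it follows the inverse Ackermann hierarchy: it is $\Theta(n\log\log n)$ for $2\le\rho<3$, $\Theta(n\log^* n)$ for $3\le\rho<5$, and never linear. We also find the tight trade-off between contactors and spare modules. The networks are obtained by the probabilistic method, and a polynomial-time routine sets their contactors for any feasible allocation. For $\rho\ne1$ and without spares, the lower bound persists when efficiency is required only among the allocations that the network can realize, provided that a constant fraction of the ports can simultaneously draw $\lfloor\rho\rfloor+2$ modules.

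## I. Introduction

Fast charging stations (FCSs) for electric vehicles (EVs) commonly have ports whose ratings add up to more than the station can supply. In a modular FCS, the supply comes from a pool of identical power modules, which contactors connect to the ports. An allocation policy decides how many modules each EV receives in a time-slot. The wiring determines whether that decision can be carried out.

Saner, Soh, and Varvitsiotis [1] introduced the policy Fair-Opap-M. Its allocations are envy-free up to one module (EF1), Pareto efficient, and, under a capacity condition, proportional. Their model lets any module serve any port, and they leave restricted switching matrices open. A full matrix has a contactor for each port–module pair. Thinning it saves only a constant factor, because a module is stranded whenever all the ports it can reach are vacant.

Much more can be saved if contactors also *tie* modules to one another, so that an EV can reach a module through those it already holds. The saving is governed by one integer. With $\rho$ modules per port, EF1 limits every EV to $L=\lfloor\rho\rfloor+1$ modules when the station is nearly full and requests are high. No EV then reaches farther than $L$ contactors from its port. Pareto efficiency nevertheless requires every module to be reached, whichever ports are vacant. We show that the wiring therefore behaves like a superconcentrator of depth $L$, although the model has no depth parameter.

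### A. Related Work

Networks without ties are well understood. Their quadratic size is the classical crosspoint bound for sparse crossbar concentrators [2], [3]. Expanders reduce it to linear size if a constant fraction of the capacity may be lost, as in the process flexibility literature [4]. The tie-free bounds below are versions of these results and are included for comparison. At the other extreme, Pippenger's generalizers [5] have linear size but use linearly many auxiliary vertices. In a station, these would be extra buses that carry no module.

A superconcentrator joins any $k$ inputs to any $k$ outputs by $k$ disjoint paths. Its optimal size at bounded depth was determined by Dolev, Dwork, Pippenger, and Wigderson [6], Pudlák [7], Alon and Pudlák [8], and Radhakrishnan and Ta-Shma [9]. Gál, Hansen, Koucký, Pudlák, and Viola [10] obtained similar bounds for circuits that encode good codes, with later developments in [11], [12].

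We use this work throughout. The lower bounds invoke Pudlák's theorem and adapt arguments from [9], [10]. The relay in our construction follows the recursive designs of [6], [8]–[10]. Setting aside a maximal non-expanding set is a standard device in graph embedding; see, e.g., [13].

These results do not by themselves wire a station. Every intermediate vertex here is a module, which counts toward the allocation of the EV that uses it and must be delivered to someone even when no path needs it. The new steps are deriving the depth bound from the fairness criteria and turning disjoint paths into an exact partition of the modules. We know of no earlier bounds for fair allocation over networks with ties.

### B. Contributions

The port rating and the ratio $\rho$ are fixed, the number of ports grows, and power passes only through modules on its way to a port. In this setting the paper establishes the following.

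- We prove a lower bound on the size of every network that preserves EF1 and Pareto efficiency, as a function of $\rho$ and the number of spare modules. Without spares, it is superlinear for every $\rho$.
- We prove that networks of matching size exist for every $\rho$, and give a polynomial-time routing algorithm. Fair-Opap-M runs on them unchanged. For $\rho\ge1$, they replace the quadratic matrix by a nearly linear network.
- For $\rho\ne1$ and no spares, we extend the lower bound to networks whose efficiency is judged only against their own realizable allocations. This requires that a constant fraction of the ports can simultaneously receive more than $L$ modules.

Sec. II sets up the model. Secs. III and IV give the lower bound and the construction, and Sec. V treats the weaker efficiency criterion. Sec. VI discusses the bounds and their scope, and Sec. VII concludes.

## II. Preliminaries

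Calligraphic letters denote sets and bold letters denote vectors. For a vector $\boldsymbol m$, write $m(\mathcal S)=\sum_{i\in\mathcal S}m_i$. Logarithms are to base two.

As in [11], [12], let $\lambda_1(x)=\lfloor\sqrt x\rfloor$ and $\lambda_2(x)=\lceil\log x\rceil$. For $\ell\ge3$, let $\lambda_\ell(x)$ be the number of applications of $\lambda_{\ell-2}$ needed to bring $x$ to at most one. For fixed $\ell\ge2$, the function $\lambda_\ell$ is non-decreasing, unbounded, and $O(\log x)$. Moreover, $\lambda_3(x)=\Theta(\log\log x)$, and both $\lambda_4(x)$ and $\lambda_5(x)$ are $\Theta(\log^*x)$.

### A. System Model and Problem Setting

The station has a set $\mathcal P$ of $n$ ports. A port accepts at most $M$ modules, and at most $C$ modules are allocated in a time-slot. In [1], these parameters are $n^{\mathrm{port}}$, $m^{\mathrm{port}}$, and $m^{\mathrm{CS}}$. If EVs occupy the ports $\mathcal E\subseteq\mathcal P$, the feasible allocations are

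$$\mathcal M_{\mathcal E}=\{\boldsymbol m\in\{0,\dots,M\}^{\mathcal E}: m(\mathcal E)\le C\}.\tag{1}$$

Vacant ports receive nothing. The set $\mathcal Q$ of installed modules has size $C+w$, where $w$ is the number of *spares*. The setting of [1] with a fixed cap has $w=0$.

**Definition 1 (Switching Network).** A *switching network* is a simple graph $G$ on $\mathcal P\cup\mathcal Q$ with no edge between two ports. Its edges are *contactors*, and $|G|$ is their number. A port–module edge is a *tap*, and a module–module edge is a *tie*. A *bundle* of port $i$ is a set of modules that, together with $i$, induces a connected subgraph. The network *realizes* $\boldsymbol m$ if the ports have pairwise disjoint bundles of sizes $m_i$.

Closing a spanning tree for each port and its bundle connects the modules in parallel and keeps different ports isolated. Deleting leaves shows that every nonnegative integer vector below a realized vector is also realized. As in [1], connections may be reset freely between slots.

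**Assumption 1 (Scaling).** The integer $M$ and the real number $\rho\in(0,M)$ are fixed, $n$ is sufficiently large, $\rho n\le C\le\rho n+M$, and $0\le w\le n/4-1$.

This assumption holds throughout. Implied constants may depend on $M$ and $\rho$, but not on $n$, $C$, or $w$. We put

$$L:=\lfloor\rho\rfloor+1\le M,\qquad r:=\frac{n}{w+1}\ge4.\tag{2}$$

### B. Fairness under Restricted Switching

EV $i$ requests $m_i^{\mathrm{req}}\in(0,M]$ modules and has utility $u_i(m_i)=\min(m_i/m_i^{\mathrm{req}},1)$. An allocation is *EF1* if $u_i(m_i)\ge u_i(m_j-1)$ for all $i,j\in\mathcal E$. It is *Pareto efficient* if no allocation in $\mathcal M_{\mathcal E}$ raises one utility while lowering none. Fair-Opap-M always meets both criteria. It is also proportional when $C\ge M+n-1$ [1, Sec. IV], which is automatic here for $\rho>1$.

**Definition 2 (Fairness-Preserving Network).** A network is *fairness-preserving* if, for every $\mathcal E$ and all requests, it realizes an allocation in $\mathcal M_{\mathcal E}$ that is EF1 and Pareto efficient.

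**Lemma 1.** A network is fairness-preserving if and only if it realizes every vector in $\mathcal M_{\mathcal P}$.

*Proof.* A network that realizes every such vector realizes the output of Fair-Opap-M. Conversely, given $\boldsymbol m\in\mathcal M_{\mathcal P}$, place an EV requesting $m_i$ at each port with $m_i>0$. Since $\boldsymbol m$ gives every EV utility one, every Pareto efficient allocation is at least $\boldsymbol m$. Hence $\boldsymbol m$ is realized. $\square$

Thus all guarantees of [1] for modular FCSs, including its conditional bound on session envy, hold on any fairness-preserving network.

## III. A Lower Bound for Fairness-Preserving Networks

The number of contactors needed per port is described by

$$\Lambda_\rho(r):=\begin{cases} r, & \rho<1,\\ \log^2 r/\log\log r, & \rho=1,\\ (\log r/\log\log r)^2, & 1<\rho<2,\\ \lambda_L(r), & \rho\ge2.\end{cases}\tag{3}$$

A small constant fraction of the ports can be vacant while the others exhaust the capacity with at most $L$ modules each. Every set of modules substantially larger than $w$ must therefore have many short disjoint paths to the remaining ports. At $\rho=1$ the constraint is stronger, since only a few EVs need receive two modules, and they can be at arbitrary ports.

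**Theorem 1.** Under Assumption 1, every fairness-preserving network has $\Omega(n\Lambda_\rho(r))$ contactors. If it has no ties, it has $\Omega(nr)$ contactors.

*Proof.* See Appendix A. $\square$

## IV. Relay-Route: Routing on Networks of Optimal Size

For $\rho\ge1$, the network is the union of two parts. The *base matrix* is an expander with $O(n)$ taps, which delivers most of the modules. We write $\Gamma(\cdot)$ for neighborhoods in it.

The *relay* recovers the modules that the base matrix would strand. It is a directed network of depth at most $L$ whose inputs are the ports and whose outputs are the modules. Its internal vertices, called *hubs*, are placed on distinct modules, which form a set $\mathcal H\subseteq\mathcal Q$. Appendix B specifies both parts.

Relay-Route (Alg. 1) takes an allocation of total $C$. A smaller allocation is first raised to this total, and the resulting bundles are then pruned. The algorithm selects ports $\mathcal Y$ whose allocations are large enough to hold a relay path. It maintains a set $\mathcal A$ of ports to serve first and a set $\mathcal B$ of modules to recover.

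**Algorithm 1: Relay-Route.**
*Input:* $\boldsymbol m\in\mathcal M_{\mathcal P}$ with $m(\mathcal P)=C$.
*Output:* disjoint bundles of sizes $m_i$.

1. Set $\mathcal Z\leftarrow\{i:m_i=0\}$ and $\zeta\leftarrow C-(L-1)n+|\mathcal Z|$.
2. Let $\mathcal Y$ be any $\lfloor\zeta/(4M)\rfloor$ ports with $m_i\ge L$. Set $\mathcal A\leftarrow\emptyset$ and $\mathcal B\leftarrow\emptyset$.
3. Empty all bundles. Give each $i\in\mathcal A$ exactly $m_i$ modules from $\Gamma(i)\setminus\mathcal H$.
4. Find a maximum family of vertex-disjoint paths in the relay from $\mathcal Y\setminus\mathcal A$ to the unassigned modules of $\mathcal B$.
5. Give the port of each path the modules hosting the path's hubs. Also give it the path's final module, unless that module hosts a hub of a chosen path.
6. Let $\mathcal Q'$ be the unassigned modules outside $\mathcal B$, and let $m'_i$ be the number of modules that port $i$ still lacks.
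7. If all ports can simultaneously be given $m'_i$ modules from $\Gamma(i)\cap\mathcal Q'$, do so and stop.
8. Find $\mathcal S\subseteq\mathcal P\setminus\mathcal A$ with $m'(\mathcal S)>|\Gamma(\mathcal S)\cap\mathcal Q'|$. Set $\mathcal W\leftarrow\mathcal Q'\setminus\Gamma(\mathcal S)$.
9. If $|\mathcal W|\le n/(16M)$, add $\mathcal W$ to $\mathcal B$. Otherwise add $\mathcal S$ to $\mathcal A$. Return to Step 3.

Each pass uses three maximum-flow computations (Steps 3, 4, and 7). A minimum cut in the last one provides $\mathcal S$. The proof shows that there are at most $n$ passes.

**Theorem 2.** Under Assumption 1, there is a fairness-preserving network with $O(n\Lambda_\rho(r))$ contactors. Given this network and its two parts, any feasible allocation can be routed in polynomial time, with at most $L$ contactors between each module and its port. There is also a fairness-preserving network with no ties and $O(nr)$ contactors.

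*Proof.* See Appendix B. For $\rho<1$, the tie-free network serves for both claims. $\square$

## V. From Station-Wide to Network-Relative Efficiency

Definition 2 compares an allocation with all of $\mathcal M_{\mathcal E}$. A designer might instead regard the wiring as part of the feasibility constraint and ask for efficiency only among realizable allocations. Every network has such an allocation, so efficiency alone then costs nothing. Combined with EF1, however, it forces the same size as before, unless the station gives up most of its ability to concentrate power.

**Definition 3 (Internal Fairness and Flexibility).** Let $w=0$ and $M\ge L+1$.

1. A network is *internally fair* if, for every $\mathcal E$ in which all EVs request $M$ modules, it realizes an EF1 allocation in $\mathcal M_{\mathcal E}$ that no realized allocation in $\mathcal M_{\mathcal E}$ Pareto dominates.
2. A network is *$\alpha$-flexible* if it realizes an allocation in which at least $\alpha n$ ports receive more than $L$ modules each.

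**Theorem 3.** Let Assumption 1 hold with $w=0$, $\rho\ne1$, and $M\ge L+1$, and fix $\alpha>0$. Every internally fair, $\alpha$-flexible network has $\Omega(n\Lambda_\rho(n))$ contactors, and $\Omega(n^2)$ contactors if it has no ties. The constants may also depend on $\alpha$.

*Proof.* See Appendix C. $\square$

For $\alpha<\rho/(L+1)$, the networks of Theorem 2 are internally fair and $\alpha$-flexible, so these bounds are tight. Flexibility cannot be dropped: dedicating $\lfloor C/n\rfloor$ or $\lceil C/n\rceil$ modules to each port is internally fair and uses $C$ contactors.

## VI. Results and Discussion

### A. Contactors and Spare Modules

Table I lists the bounds of Theorems 1 and 2 without spares. The port rating $M$ affects only the constants.

**Table I. Minimum size of a fairness-preserving network for $w=0$.**

| Modules per port | Taps only | Taps and ties |
|---|---|---|
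| $\rho<1$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $\rho=1$ | $\Theta(n^2)$ | $\Theta(n\log^2n/\log\log n)$ |
| $1<\rho<2$ | $\Theta(n^2)$ | $\Theta(n(\log n/\log\log n)^2)$ |
| $2\le\rho<3$ | $\Theta(n^2)$ | $\Theta(n\log\log n)$ |
| $3\le\rho<5$ | $\Theta(n^2)$ | $\Theta(n\log^*n)$ |
| $\rho\ge5$ | $\Theta(n^2)$ | $\Theta(n\lambda_{\lfloor\rho\rfloor+1}(n))$ |

Since $\Lambda_\rho$ is unbounded, linear size is possible exactly when $w=\Omega(n)$. With $w=\varepsilon n\ge1$ spares, a tie-free network needs $\Theta(1/\varepsilon)$ contactors per port. With ties and $2\le\rho<3$, the optimum is $\Theta(\log\log(1/\varepsilon))$ per port.

### B. Scope of the Model

Theorem 1 tolerates some auxiliary buses. Suppose $b$ of them are added, each usable by at most one port at a time. The proof uses only bundles of at most $L$ modules, and it uses $w$ only to bound the number of modules they miss. Discarding the bundles that contain a bus raises this number to at most $w+Lb$. The bound $\Omega(n\Lambda_\rho(r))$ therefore holds with $r=n/(w+Lb+1)$, whenever this is at least four. It does not cover designs that route power through vacant ports.

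The results are asymptotic and count contactors without regard to cable length or current rating. The construction is not explicit and its constants are large. We do not claim that it improves on a matrix at the ten-port scale simulated in [1].

## VII. Conclusion

For a fixed port rating and module-to-port ratio, this paper determined the order of the smallest network of taps and ties that supports the fairness guarantees of Fair-Opap-M. Once there is at least one module per port, the full switching matrix can be replaced by a nearly linear network. It cannot be replaced by a linear one unless a constant fraction of the modules is held in reserve. The gap is set by $\lfloor\rho\rfloor+1$, the largest bundle that EF1 permits in a crowded station. Explicit constructions and exact optima for small stations remain open.

## Appendix

### A. Proof of Theorem 1

Every port needs a tap, so $|G|\ge n$. This settles bounded $r$, and we assume from now on that $r$ is large. Put $c_0:=(L-\rho)/(2L)$. For large $n$,

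$$(1-c_0)nL>C.\tag{4}$$

For constants $\alpha,c>0$, call a network *$(\alpha,c)$-covering* if some $\mathcal Q_0\subseteq\mathcal Q$ with $|\mathcal Q_0|\ge\alpha n$ has the following property. For every set $\mathcal Z$ of at most $cn$ ports, the ports outside $\mathcal Z$ have disjoint bundles, each of size at most $L$, that contain all but at most $w$ modules of $\mathcal Q_0$.

A fairness-preserving network is $(\rho,c_0)$-covering with $\mathcal Q_0=\mathcal Q$. Indeed, by (4), some vector in $\{0,\dots,L\}^{\mathcal P}$ vanishes on $\mathcal Z$ and has total $C$. By Lemma 1 it is realized, leaving $w$ modules unused. The next lemma therefore proves the theorem except for networks with ties at $\rho=1$.

**Lemma 2 (Size of covering networks).** For large $r$, an $(\alpha,c)$-covering network $G$ satisfies:

- (i) $|G|=\Omega(nr)$ if $L=1$ or $G$ has no ties;
- (ii) $|G|=\Omega(n\lambda_L(r))$ if $L\ge3$;
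- (iii) $|G|=\Omega(n(\log r/\log\log r)^2)$ if $L=2$.

#### 1) Proof of (i)

Every module in a bundle is adjacent to its port. Any $w+1$ modules of $\mathcal Q_0$ are thus adjacent to more than $cn$ ports, since otherwise those ports could be taken as $\mathcal Z$. There are $\lfloor\alpha r\rfloor$ disjoint sets of this size, so $|G|\ge\lfloor\alpha r\rfloor cn$. $\square$

#### 2) Proof of (ii)

We use the following case of Pudlák's theorem on densely regular graphs [7], as restated in [12, Def. 6 and Thm. 9].

> Fix $\ell\ge3$ and $\varepsilon>0$, and let $1/n\le\mu\le1$. Consider a layered directed acyclic graph of depth $\ell$ with $n$ inputs and $n$ outputs. Suppose that, for every integer $k\in[\mu n,n]$, independent uniformly random $k$-sets of inputs and outputs are joined by at least $\varepsilon k$ vertex-disjoint paths in expectation. Then the graph has $\Omega_{\ell,\varepsilon}(n\lambda_\ell(1/\mu))$ edges.

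Let $a=\lceil1/\alpha\rceil$. Build a layered graph whose layer $0$ is $\mathcal P$ and whose layers $1,\dots,L-1$ are copies of $\mathcal Q$. Layer $L$ has $n$ outputs labeled by modules of $\mathcal Q_0$, each label being used at most $a$ times. Join vertices of consecutive layers when their labels are equal or adjacent in $G$. Since $|G|\ge\alpha n-w=\Omega(n)$, this graph has $O(|G|)$ edges.

Fix a set $\mathcal X$ of $k\ge2a(w+1)$ outputs. For $\mathcal Y\subseteq\mathcal P$, let $f(\mathcal Y)$ be the maximum number of vertex-disjoint paths from $\mathcal Y$ to $\mathcal X$. This is the rank function of a matroid, namely a gammoid.

Let $|\mathcal Z|\le cn$. At least $k/a-w\ge k/(2a)$ distinct labels of $\mathcal X$ lie in the bundles given by the covering property. They meet at least $\kappa:=\lceil k/(2aL)\rceil$ bundles. Each such bundle gives a path of at most $L$ edges from its port to a label of $\mathcal X$. Repeating the last label extends it to layer $L$. Hence $f(\mathcal P\setminus\mathcal Z)\ge\kappa$.

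Consequently, if $f(\mathcal Y)<\kappa$, more than $cn$ ports lie outside the closure of $\mathcal Y$. As in [10], draw $k$ inputs one at a time without replacement. Each of the first $\kappa$ draws raises the rank with probability at least $c$, so the expected rank is at least $ck/(2aL)$.

Pudlák's theorem applies with $\mu=2a/r$. It gives (ii), because $\lambda_L(r/(2a))\ge\lambda_L(\lambda_{L-2}(r))=\lambda_L(r)-1$ for large $r$. $\square$

#### 3) Proof of (iii)

We adapt the depth-two argument of [10]. Put $g=\log r$, and assume $|G|\le ng^2$, since otherwise we are done. For $s\in[r^{1/2},r^{3/4}]$, let $k=\lceil n/s\rceil$. Then $(w+1)r^{1/4}\le k\le2n/s$.

Call a module *heavy* if its degree exceeds $sg^6$, *light* if its degree is at most $s/g^6$, and *medium* otherwise. There are at most $2k/g^4$ heavy modules and at most $2kg^8$ medium ones. Let $D_s$ be the total degree of the medium modules. The values $s=r^{1/2}g^{12j}$ give $\Omega(g/\log g)$ disjoint medium classes, so

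$$|G|=\Omega\!\left(\frac{g}{\log g}\,\min_s D_s\right).\tag{5}$$

We need one observation. Suppose that all bundles have at most two modules and that the ports adjacent to a set $\mathcal X$ of modules have empty bundles. Each used module of $\mathcal X$ then reaches its port through an *intermediate* module outside $\mathcal X$. These intermediate modules are distinct.

Let $t=\lfloor g/(50\log g)\rfloor$, and suppose that $D_s\le\alpha nt/4$. At most $\alpha n/4$ modules have more than $t$ medium neighbors, and at most $\alpha n/4$ have degree above $8g^2/\alpha$. At least $\alpha n/2$ modules of $\mathcal Q_0$ have neither property.

Split the medium modules into at most $g^{11}$ groups of size at most $k/g^2$. To each of the remaining modules of $\mathcal Q_0$, assign a $t$-tuple of groups containing all its medium neighbors. There are at most $g^{11t}\le r^{1/4}$ tuples, and $\alpha n/(2r^{1/4})\ge k$. Hence some $k$ of these modules, forming a set $\mathcal X$, share a tuple.

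Let $\mathcal Z$ consist of the ports adjacent to $\mathcal X$ or to a light neighbor of $\mathcal X$. Then

$$|\mathcal Z|\le k\cdot\frac{8g^2}{\alpha}\cdot\frac{s}{g^6}\le\frac{16n}{\alpha g^4}\le cn.$$

The covering property gives at least $k-w$ distinct intermediate modules. None is light, so each is heavy or belongs to one of the $t$ groups. Thus $k-w\le2k/g^4+tk/g^2$, which is false for large $r$. Therefore $D_s>\alpha nt/4$ for every $s$, and (5) gives (iii). $\square$

#### 4) The Case $\rho=1$

Let $G$ be fairness-preserving with $|G|\le ng^2$, and keep the classification above. By (5), it suffices to show that $D_s>nt/4$, where now $t=\lfloor g/10\rfloor$. We use a random coloring in the manner of [9].

Suppose that $D_s\le nt/4$. Call a port or module *plain* if it has degree at most $8g^2$ and at most $t$ medium neighbors. At most $n/2$ vertices are not plain. Hence there are at least $n/2$ plain ports and at least $n/2$ plain modules.

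Color the medium modules red or blue, independently and uniformly. Put $q_1=8/s$ and $q_2=g^3/s$. Select a plain module with $j$ medium neighbors if all of them are red and an independent coin succeeds with probability $2^jq_1$. Select plain ports in the same way, using blue and $2^jq_2$. These are valid probabilities because $2^t\le r^{1/10}$. Each plain module is selected with probability $q_1$, and each plain port with probability $q_2$.

The expected numbers of selected modules and ports are at least $2k$ and $kg^3/4$. Two selections are independent unless the vertices share a medium neighbor, and a plain vertex shares one with at most $tsg^6$ others. If $\nu$ is the mean of either count, its variance is therefore at most

$$\nu\,(1+tsg^6\,2^tq_2)=O(\nu g^{10}r^{1/10})=o(\nu^2).$$

Call a selected port and a selected module a *conflict* if they share a light neighbor. At most $2|G|s/g^6\le2ns/g^4$ port–module pairs share a light neighbor. A pair is selected with probability zero if it shares a medium neighbor, and with probability $q_1q_2$ otherwise. The expected number of conflicts is thus at most $16k/g$.

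By the inequalities of Chebyshev and Markov, some outcome has at least $3k/2$ selected modules, at least $kg^3/8$ selected ports, and at most $k/2$ conflicts. Let $\mathcal X$ be $k$ selected modules that are in no conflict. Let $\mathcal Z$ be the ports adjacent to $\mathcal X$, and let $\mathcal T$ be the selected ports outside $\mathcal Z$. Then $|\mathcal Z|\le8kg^2$, so $|\mathcal T|\ge|\mathcal Z|+M$.

Since $C\le n+M$, some allocation of total $C$ is zero on $\mathcal Z$, at most two on $\mathcal T$, and at most one elsewhere. By Lemma 1 it is realized. At least $k-w$ modules of $\mathcal X$ then reach ports of $\mathcal T$ through distinct intermediate modules. An intermediate module is not medium, as it would be both red and blue. It is not light, as it would create a conflict. Hence $k-w\le2k/g^4$, a contradiction. This completes the proof of Theorem 1. $\square$

### B. Proof of Theorem 2

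By Lemma 1, it suffices to realize every vector in $\mathcal M_{\mathcal P}$. We begin with two standard random graphs.

**Lemma 3 (Dispersers and expanders).** Let $|\mathcal U|\le N$ and $|\mathcal V|=h\le N$.

(a) For integers $1\le a\le N$ and $1\le b\le h$, some bipartite graph has an edge between every $a$-subset of $\mathcal U$ and every $b$-subset of $\mathcal V$, and has size

$$O\!\left(Nh\left(\frac{\log(2N/a)}{b}+\frac{\log(2h/b)}{a}\right)\right).$$

(b) Fix an integer $K\ge2$. For real $k$ with $1\le k\le h/(2K)$, some bipartite graph of size $O(N\log(N/k)/\log(h/k))$ gives every $\mathcal X\subseteq\mathcal U$ with $|\mathcal X|\le k$ at least $K|\mathcal X|$ neighbors.

*Proof.* We may take $|\mathcal U|=N$. For (a), draw $T$ independent uniform edges. They miss a given pair of sets with probability at most $e^{-Tab/(Nh)}$. There are at most $(eN/a)^a(eh/b)^b$ pairs, so a union bound succeeds with $T$ of the stated order.

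For (b), let each vertex of $\mathcal U$ choose $D>K$ independent uniform neighbors. The probability that some $j$-set has all its neighbors in some $Kj$-set is at most

$$\left[e^{K+1}\frac Nj\left(\frac{Kj}{h}\right)^{D-K}\right]^j.$$

The bracket is non-decreasing in $j$. At $j=k$, it is at most $1/3$ for some $D=O(\log(N/k)/\log(h/k))$. Summing over $j\le k$ gives a failure probability below one. $\square$

#### 1) Networks without Ties

Take $\mathcal U=\mathcal P$, $\mathcal V=\mathcal Q$, $N=(M+1)n$, and $k=|\mathcal Q|/(2M+2)=\Theta(n)$. Form the union of the graph in Lemma 3(b), with $K=M+1$, and the graph in Lemma 3(a), with $a=\lceil k\rceil$ and $b=w+1$. It has $O(nr)$ edges.

A set $\mathcal S$ of at most $k$ ports has at least $M|\mathcal S|$ neighbors. A larger set has at least $|\mathcal Q|-w=C$. By Hall's theorem, every vector in $\mathcal M_{\mathcal P}$ is realized, and one flow computation finds the bundles. This proves the last claim and the case $\rho<1$.

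#### 2) Relays with Few Hubs

Consider a directed acyclic graph with $N$ inputs, which are sources, and $N$ outputs, which are sinks. Call its other vertices *hubs*. It is a *depth-$\ell$ relay with threshold $y$* for an interval if every input–output path has at most $\ell$ edges and the following holds for every positive integer $k$ in the interval. After fewer than $k$ hubs are deleted, any set of $\max(k,y)$ inputs still has a path to any set of $k$ outputs.

The hubs must be hosted on modules, so we control their number as well as the number of edges.

**Lemma 4 (Relays).** Fix $\ell\ge2$ and $\varepsilon,\beta\in(0,1]$. There is $\delta>0$ such that, for all $4\le x\le N$, there is a depth-$\ell$ relay for $[N/x,\delta N]$ with at most $\varepsilon N$ hubs and the following threshold and size:

- (a) for $\ell=2$: threshold $0$ and $O(N\log^2x/\log\log x)$ edges;
- (b) for $\ell=2$: threshold $\lceil\beta N\rceil$ and $O(N(\log x/\log\log x)^2)$ edges;
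- (c) for $\ell\ge3$: threshold $0$ and $O(N\lambda_\ell(x))$ edges.

*Proof.* Let $x_0$ be a large constant. For $x_0\le x\le N$, we first build a *stage*: a relay for $[N/x,N/\varphi]$, where $\varphi=\varphi(x)$ depends on the case. Write $k_1=\lceil N/x\rceil$.

*Stage for (a).* Let $\varphi=x/\log x$ and $b=\lceil N/\varphi\rceil$, and take $3b$ hubs. Join both the inputs and the outputs to them by Lemma 3(a), with $a=k_1$. Any $k_1$ inputs miss fewer than $b$ hubs, and so do any $k_1$ outputs. They therefore have more than $b$ common neighbors, as required. The stage has $O(N\log x)$ edges.

*Stage for (b).* Let $\theta=(\log x)^{1/3}$ and $\varphi=x/\theta$, and take $\lceil\theta^2N/x\rceil$ hubs. Join the outputs to them by Lemma 3(b), so that sets of size at most $N/\varphi$ expand by a factor of two. This takes $O(N\log x/\log\log x)$ edges. Join the inputs by Lemma 3(a), with $a=\lceil\beta N\rceil$ and $b=k_1$, which takes $O(N\theta^2)$ edges. For $k$ in the interval, any $k$ outputs keep more than $k\ge k_1$ neighbors after the deletion. Any $\lceil\beta N\rceil$ inputs have an edge to one of these.

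*Stage for (c).* Let $\varphi=x^{3/4}$ if $\ell=3$, and $\varphi=\lambda_{\ell-2}(x)^4$ if $\ell\ge4$. Put $N'=\lceil N/\varphi^{3/4}\rceil$. Join the inputs to one set of $N'$ hubs and the outputs to another by Lemma 3(b), so that sets of size at most $N/\varphi$ expand by a factor of two. This takes $O(N)$ edges. After the deletion, $k$ inputs and $k$ outputs each keep at least $k$ neighbors. It thus suffices to join the two sets of hubs by a depth-$(\ell-2)$ relay with threshold $0$ for the same interval.

For $\ell=3$, use Lemma 3(a) with both sides of size $N'$ and $a=b=k_1$. This has $O(Nx^{-1/8}\log x)=O(N)$ edges.

For $\ell\ge4$, use induction on $\ell$, with $N'$ terminals, parameter $\min(x,N')$, and $\varepsilon=1$. Case (a) serves when $\ell=4$. The inner relay has $O(N'\lambda_{\ell-2}(x)^2)=O(N)$ edges and at most $N'$ hubs. Its interval starts at or below $N/x$. It ends at a fixed constant times $N'$, which is at least $N/\varphi$ when $x_0$ is large.

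*Combining stages.* Choose $x_0$ so that, for all $x\ge x_0$, the stage has at most $N/\varphi(x)^{1/3}$ hubs and

$$(2/\varepsilon)^3\le\varphi(x)\le x/8.$$

Set $x_1=x$ and $x_{j+1}=\varphi(x_j)$. Take the stages for all $x_j\ge x_0$, with common inputs and outputs and disjoint hubs. Their union is a relay for $[N/x,\delta N]$ with $\delta=1/x_0$. The hub bounds at least double from one stage to the next, and the last is at most $\varepsilon N/2$. There are hence at most $\varepsilon N$ hubs.

It remains to count the stages. In (a) and (b), each step divides $x_j$ by at least $(\log x)^{1/6}$ while $x_j\ge2^{\sqrt{\log x}}$, and $O(\sqrt{\log x})$ steps follow. This gives $O(\log x/\log\log x)$ stages. For $\ell=3$, there are $O(\log\log x)$. For $\ell\ge4$, the bound $\lambda_{\ell-2}(z)=O(\log z)$ gives $\varphi(\varphi(z))\le\lambda_{\ell-2}(z)$ for $z\ge x_0$, so there are at most $2\lambda_\ell(x)$ stages. $\square$

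**Lemma 5 (Disjoint paths).** Consider a relay for $[w+1,\delta N]$ with threshold $y$. Let $\mathcal X$ be a set of at most $\delta N$ outputs, and let $\mathcal Y$ be a set of at least $|\mathcal X|+y$ inputs. There are at least $|\mathcal X|-w$ vertex-disjoint paths from $\mathcal Y$ to $\mathcal X$.

*Proof.* Otherwise, Menger's theorem gives a separator of size at most $|\mathcal X|-w-1$. Suppose it contains $j$ hubs, and put $k=j+w+1\le|\mathcal X|$. It contains at most $|\mathcal X|-k$ inputs and outputs in total. It therefore misses at least $k$ outputs of $\mathcal X$ and $k+y$ inputs of $\mathcal Y$. Since $j<k$, the relay property gives a path avoiding the separator, a contradiction. $\square$

#### 3) The Network for $\rho\ge1$

Let $N=(M+1)n$, so that $n\le|\mathcal Q|\le N$. Apply Lemma 4 with $\ell=L$, $x=N/(w+1)$, and $\varepsilon=1/(2M+2)$. Use case (a) if $\rho=1$ and case (c) if $\rho\ge2$. If $1<\rho<2$, use case (b) with $\beta=(\rho-1)/(16M(M+1))$. The relay has $O(n\Lambda_\rho(r))$ edges and at most $n/2$ hubs. Let $y$ be its threshold.

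Assign the ports to distinct inputs and the modules to distinct outputs, and discard the other inputs and outputs. Host the hubs on distinct modules, forming $\mathcal H$. Turn every relay edge into a contactor, omitting loops and duplicates.

Put $\eta=1/(16M)$, and fix an integer $K\ge2+\max(32M,1/\delta)$. The base matrix has $O(n)$ taps and satisfies

$$|\Gamma(\mathcal W)|\ge\min\{K|\mathcal W|,(1-\eta)n\}\quad\text{for all }\mathcal W\subseteq\mathcal Q,\tag{6}$$

$$|\Gamma(\mathcal S)\setminus\mathcal H|\ge(M+1)|\mathcal S|\quad\text{for all }\mathcal S\subseteq\mathcal P\text{ with }|\mathcal S|\le2\eta n.\tag{7}$$

For (6), apply both parts of Lemma 3 from $\mathcal Q$ to $\mathcal P$, with $k=n/(2K)$, $a=\lceil k\rceil$, and $b=\lceil\eta n\rceil$. For (7), apply Lemma 3(b) from $\mathcal P$ to $\mathcal Q\setminus\mathcal H$, which has at least $n/2\ge2(M+1)\cdot2\eta n$ modules. The base matrix is the union of these three graphs.

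#### 4) Correctness of Relay-Route

Since $(L-1)n\le C<Ln$, we have $|\mathcal Z|\le\zeta\le2n$. If $J$ ports have $m_i\ge L$, then $C\le(L-1)(n-|\mathcal Z|)+MJ$. As $L\ge2$, this gives $J\ge\zeta/M$, so Step 2 is possible.

Put $\mathcal Z'=\mathcal Z\cup\mathcal Y$. At least $n/M$ ports have $m_i>0$, and $|\mathcal Y|\le n/(2M)$. Hence

$$|\mathcal Z'|\le(1-8\eta)n,\qquad|\mathcal Z'|\le2\zeta.\tag{8}$$

Call $(\mathcal A,\mathcal B)$ *admissible* if $|\mathcal A|,|\mathcal B|\le2\eta n$ and

$$|\Gamma(\mathcal B)\setminus(\mathcal Z'\cup\mathcal A)|\le|\mathcal B|,\qquad|\Gamma(\mathcal A)\setminus(\mathcal H\cup\mathcal B)|\le M|\mathcal A|.\tag{9}$$

The initial pair is admissible. For any admissible pair, (7) and (9) give $(M+1)|\mathcal A|\le M|\mathcal A|+|\mathcal B|$, so $|\mathcal A|\le|\mathcal B|$. Then (8) and (9) give

$$|\Gamma(\mathcal B)|\le|\mathcal Z'|+2|\mathcal B|\le(1-4\eta)n.$$

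By (6), it follows that $(K-2)|\mathcal B|\le|\mathcal Z'|$. The choice of $K$ now yields

$$|\mathcal A|\le|\mathcal B|\le\min(\eta,\delta)\,n,\qquad4|\mathcal B|\le\lfloor\zeta/(4M)\rfloor=|\mathcal Y|.\tag{10}$$

Consider a pass that starts with an admissible pair. Step 3 is possible by (7) and Hall's theorem. By (10),

$$|\mathcal Y\setminus\mathcal A|\ge|\mathcal B|+|\mathcal Y|/2\ge|\mathcal B|+y.$$

For $1<\rho<2$, the last inequality follows from $\zeta\ge(\rho-1)n$ and the choice of $\beta$. In the other cases $y=0$. By Lemma 5, the paths of Step 4 reach all but at most $w$ of the unassigned modules of $\mathcal B$.

Step 5 gives the port $i$ of each path a bundle of at most $L\le m_i$ modules. These bundles are disjoint: the hosts of the used hubs are distinct, the final modules are distinct, and a module in both roles is assigned only as a host. They also avoid the modules of Step 3, which lie outside $\mathcal H$ and are not targets in Step 4. After Step 5, at most $w$ modules of $\mathcal B$ remain unassigned. Since $|\mathcal Q|=C+w$, Step 6 gives

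$$m'(\mathcal P)\le|\mathcal Q'|,\qquad\mathcal Q\setminus(\mathcal H\cup\mathcal B\cup\Gamma(\mathcal A))\subseteq\mathcal Q'.\tag{11}$$

Moreover, $m'_i=0$ on $\mathcal A$, and $m'_i=m_i\ge1$ outside $\mathcal Z'\cup\mathcal A$.

If Step 7 succeeds, it realizes $\boldsymbol m$, with every used module within $L$ contactors of its port. Otherwise, Hall's theorem supplies the nonempty set $\mathcal S$ of Step 8. It can be taken disjoint from $\mathcal A$ because $m'$ vanishes there. Since $\Gamma(\mathcal W)$ is disjoint from $\mathcal S$, (11) gives

$$m'(\Gamma(\mathcal W))\le m'(\mathcal P)-m'(\mathcal S)<|\mathcal Q'|-|\Gamma(\mathcal S)\cap\mathcal Q'|=|\mathcal W|.\tag{12}$$

There are two cases.

(i) Suppose $|\mathcal W|\le\eta n$. By (12), $\mathcal W$ is nonempty and $|\Gamma(\mathcal W)\setminus(\mathcal Z'\cup\mathcal A)|<|\mathcal W|$. As $\mathcal W$ is disjoint from $\mathcal B$, the pair $(\mathcal A,\mathcal B\cup\mathcal W)$ satisfies (9). By (10), it is admissible.

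(ii) Suppose $|\mathcal W|>\eta n$. Since $K\eta\ge1$, (6) gives $|\Gamma(\mathcal W)|\ge(1-\eta)n$, so $|\mathcal S|\le\eta n$. By (11),

$$|\Gamma(\mathcal S)\setminus(\mathcal H\cup\mathcal B\cup\Gamma(\mathcal A))|\le|\Gamma(\mathcal S)\cap\mathcal Q'|<M|\mathcal S|.$$

Thus $(\mathcal A\cup\mathcal S,\mathcal B)$ satisfies (9), and by (10) it is admissible.

Every unsuccessful pass therefore preserves admissibility and increases $|\mathcal A|+|\mathcal B|$. By (10), this sum is less than $n$, so the algorithm succeeds within $n$ passes. $\square$

### C. Proof of Theorem 3

Put $c=c_0/(L+1)$. We show that the network is $(\alpha,c)$-covering. Lemma 2 with $r=n$ then gives the theorem.

Call a connected component of the subgraph induced by $\mathcal Q$ a *cluster*. A bundle can meet a cluster only if its port is adjacent to that cluster.

#### 1) Crowded Stations Use Whole Clusters

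Let $|\mathcal Z|\le c_0n$, and occupy every port outside $\mathcal Z$ with an EV requesting $M$ modules. Fix bundles realizing the allocation provided by internal fairness. By (4), some EV has at most $L-1$ modules. EF1 then limits every bundle to $L$ modules. Since $L<M$, every EV would gain from one more.

Every cluster adjacent to an occupied port is fully used. If it were entirely unused, one of its modules could be added to that port's bundle. If it were partly used, some unused module would be tied to a used one and could join its bundle. Either change would be a realized Pareto improvement.

#### 2) Flexibility Forces Widely Shared Clusters

Call a cluster *narrow* if it is adjacent to at most $cn$ ports, and *wide* otherwise. We claim that the narrow clusters adjacent to any port $j$ contain at most $L$ modules in total.

If not, choose at most $L+1$ of them that together contain more than $L$ modules. Let $\mathcal Z$ be the ports other than $j$ adjacent to these clusters, so that $|\mathcal Z|\le c_0n$. By part 1, the clusters are fully used, and only $j$ can use them. This contradicts the bound of $L$ on its bundle.

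Let $\mathcal Q_0$ be the union of the wide clusters. By the claim, every bundle with more than $L$ modules meets $\mathcal Q_0$. Flexibility thus gives $|\mathcal Q_0|\ge\alpha n$. If $|\mathcal Z|\le cn$, every wide cluster is adjacent to a port outside $\mathcal Z$. By part 1, bundles of size at most $L$ then contain all of $\mathcal Q_0$. The network is therefore $(\alpha,c)$-covering. $\square$
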